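# The Approximation Threshold of Smooth Anonymity for Sparse Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

Smooth-$k$-anonymity publishes a user–feature graph by placing the users in groups of size at least $k$ and reporting, for each group, features held by at least half of its members. Let $J^*$ be the largest Jaccard similarity that such an output can have with the input. Epasto, Esfandiari, Mirrokni and Munoz Medina gave a constant approximation under the assumption $J^*\ge 0.75$. We show that the threshold for constant approximation is exactly $1/2$. For every fixed $\epsilon>0$, we give a deterministic polynomial-time algorithm that achieves similarity $\frac{2J^*-1}{6J^*-1}-\epsilon$ whenever $J^*>1/2$. In contrast, if we only know that $J^*\ge 1/2$, every constant approximation is NP-hard, even on sparse graphs. More generally, it is NP-hard to exceed similarity $2-1/J^*$ by a constant. Apart from $\epsilon$, our guarantee is therefore within a factor $5$ of the best possible throughout its range.

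## 1 Introduction

A dataset that has been anonymized is useful only if it still resembles the original. This is difficult to arrange for sparse binary data, where most users have a set of features shared with nobody else. Epasto et al. (2022) proved that a differentially private mechanism cannot preserve such data unless its privacy parameter is large. As an alternative they proposed *smooth-$k$-anonymity*. Each published row must be shared by at least $k$ users, and each feature in that row must truly belong to at least half of them. Quality is measured by the Jaccard similarity between the input and output edge sets, and we write $J^*$ for its optimal value. (Section 3 has the definitions.)

Their main theorem is a polynomial-time constant approximation for inputs with $J^*\ge 0.75$. It leaves open whether an assumption on $J^*$ is needed at all. It also leaves open how much similarity an efficient algorithm can retain: at $J^*=0.75$, the bound in their proof is below $10^{-10}$ for the parameters chosen there. We answer the first question exactly and the second up to a factor $5$.

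**Above one half:** For $J^*>1/2$ we obtain similarity $\frac{2J^*-1}{6J^*-1}-\epsilon$ in polynomial time (Theorem 5.1). So any constant larger than $1/2$ can replace $0.75$. At $J^*=0.75$ the guarantee is $1/7-\epsilon$.

**At one half:** Under the promise $J^*\ge1/2$, no constant approximation exists unless P = NP. Under the promise $J^*\ge\theta$ with $1/2\le\theta<1$, no constant similarity above $2-1/\theta$ can be guaranteed (Theorem 4.1).

**Below one half:** The obstacle is the exact majority rule. If the output may use any fixed fraction smaller than one half, our algorithm achieves constant similarity whenever $J^*$ is at least a positive constant. The groups still have at least $k$ users (Corollary 5.8).

## 2 Related work

Sweeney (2002) introduced $k$-anonymity. Minimizing the number of suppressed entries is NP-hard (Meyerson and Williams, 2004), is APX-hard for binary data with $k=3$ (Bonizzoni et al., 2007), and has an $O(k)$ approximation (Aggarwal et al., 2005). These results concern the data that is lost. They say little about the data that is kept when the optimum already loses a constant fraction.

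The closest work is that of Epasto et al. (2022), from whom we take the problem and the idea of clustering users and then voting on each feature. They give two algorithms.

- The first uses lower-bounded facility location (Ahmadian and Swamy, 2012) and has guarantee $1-165.2(1-J^*)/J^*$. This is better than our constant when $J^*$ exceeds roughly $0.995$, and one can run both algorithms and keep the better output.
- The second gives their theorem for $J^*\ge0.75$. It computes a bicriteria clustering (see Svitkina, 2010) and merges undersized clusters.

Merging clusters can destroy their majorities, so we build every cluster at full size from the start. Our proofs do not depend on theirs.

Choosing one group with many majority features resembles choosing a point of the simplex that satisfies many linear inequalities. Cheng et al. (2015) give a bicriteria approximation scheme for that problem by sampling, and Castiglioni et al. (2020) study its complexity when each inequality has a small slack. Reductions from labeling problems to linear inequalities go back to Arora et al. (1997). Our reduction starts from the theorem of Håstad (2001) and uses standard list decoding. It has the additional task of placing *every* user in a good group.

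Our algorithms use three known tools. The first is pricing elements in a greedy algorithm, as in Chvátal (1979). The second is Maurey's approximation of a mean by a small sample; see Inaba et al. (1994) for its use in clustering and Barman (2015) for other applications. The third is the pipage rounding of Ageev and Sviridenko (2004).

## 3 Setup

The input is an integer $k\ge1$ and a bipartite graph $G=(U\cup F,E)$ with $n\ge k$ users, $m$ features and $E\neq\emptyset$. Let $F_u$ be the set of features of user $u$. For a nonempty $C\subseteq U$ define
$$d_C(f)=|\{u\in C: f\in F_u\}|,\qquad p_C(f)=\frac{d_C(f)}{|C|},\qquad \deg(C)=\sum_{f}d_C(f).$$
These always refer to the input graph. We regard $d_C$ and $p_C$ as vectors in $\mathbb R^F$ with the Euclidean norm, and we write $x^+=\max(x,0)$.

An output is an edge set $E'\subseteq U\times F$. Its *classes* are the maximal sets of users with the same neighborhood in $E'$.

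**Definition 3.1.** The set $E'$ is *$k$-anonymous* if all its classes have size at least $k$. It is *$\beta$-smooth* if $p_C(f)\ge\beta$ whenever $E'$ joins a class $C$ to a feature $f$. It is a *smooth-$k$-anonymization* if it is $k$-anonymous and $\frac12$-smooth.

The displayed majority condition in Definition 3.5 of Epasto et al. (2022) counts output edges, which would make it vacuous. Their explanation and algorithms count input edges, and we follow that meaning. Corollary 5.8(b) covers the literal reading.

**Definition 3.2.** The Jaccard similarity is $J(E,E')=|E\cap E'|/|E\cup E'|$. We let $E_{\rm Opt}$ be a smooth-$k$-anonymization that maximizes it, and set $J^*=J(E,E_{\rm Opt})$.

Let $M_\beta(C)=\{f:p_C(f)\ge\beta\}$ and $M(C)=M_{1/2}(C)$. Given a partition of $U$ into clusters of size at least $k$, its *$\beta$-rounding* is the edge set $\bigcup_C C\times M_\beta(C)$. Each class of this edge set is a union of clusters with the same $M_\beta$. Hence the $\beta$-rounding is $k$-anonymous and $\beta$-smooth.

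## 4 Hardness of smooth-$k$-anonymity

We begin with the limit on what an efficient algorithm can achieve.

**Theorem 4.1.** *Fix $\theta\in[1/2,1)$ and $\zeta>0$ with $2-1/\theta+\zeta<\theta$. It is NP-hard to distinguish inputs with $J^*\ge\theta$ from inputs with $J^*\le 2-1/\theta+\zeta$. This holds even for graphs of maximum degree at most $(n+m)^\zeta$.*

The case $\theta=1/2$ gives the following.

**Corollary 4.2.** *Unless P = NP, no polynomial-time algorithm finds a constant approximate smooth-$k$-anonymization on all inputs with $J^*\ge1/2$.*

The proof goes through a problem about linear inequalities. An instance consists of a set $\mathcal T$ of *types*, positive integers $N$ and $B$ written in unary, and a list of *tests*. A test is a function $\Lambda:\mathcal T\to[-B,B]\cap\mathbb Q$. For a probability distribution $y$ on $\mathcal T$, let $\Lambda(y)$ be the mean of $\Lambda$ under $y$.

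**Lemma 4.3.** *Fix $\epsilon\in(0,1/10]$ with $1/\epsilon$ an integer. It is NP-hard to distinguish the following cases.*

- *Yes: $\mathcal T$ has a partition into blocks of size $N$ such that the uniform distribution $y$ on each block satisfies $\Lambda(y)\ge1/4$ for at least a $1-4\epsilon$ fraction of the tests.*
- *No: every distribution $y$ on $\mathcal T$ satisfies $\Lambda(y)\le-1/4$ for at least a $1-4\epsilon$ fraction of the tests.*

Appendix A proves the lemma. To derive the theorem, we turn each test into features whose frequencies are close to $1/2$, so that the sign of the test decides the vote.

*Proof of Theorem 4.1.* Let $\rho_0=(\theta-\frac12)/(1-\theta)$. Then $\frac{1/2+\rho_0}{1+\rho_0}=\theta$ and $\frac{\rho_0}{1/2+\rho_0}=2-\frac1\theta$. Choose a rational $\rho$ slightly above $\rho_0$, and then $\epsilon$ small enough, so that
$$\frac{(1-5\epsilon)/2+\rho}{1+\rho}\ge\theta,\qquad \frac{5\epsilon+\rho}{1/2-\epsilon+\rho}\le2-\frac1\theta+\zeta. \tag{1}$$

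**The basic graph.** Take an instance of Lemma 4.3 and set
$$\gamma=\frac{\epsilon}{8B},\qquad D=\frac1{\epsilon\gamma^2},\qquad k=ND.$$
Create $D$ users of each type. Choose a prime $P$ between $D|\mathcal T|$ and $2D|\mathcal T|$, and identify the users with distinct elements of $\mathbb Z_P$. Create a feature $(\Lambda,h_0,h_1)$ for every test $\Lambda$ and all $h_0,h_1\in\mathbb Z_P$. A user $u$ of type $\omega$ has this feature if
$$(h_0+h_1u)\bmod P<P\left(\tfrac12+8\gamma\Lambda(\omega)\right).$$
Note that $|8\gamma\Lambda(\omega)|\le\epsilon$. If $m_0$ is the number of features, every user therefore has at least $(1/2-\epsilon)m_0$ of them.

Fix a test $\Lambda$ and a set $C$ of at least $k/2$ users, and let $y$ be the distribution of types in $C$. Let $f=(\Lambda,h_0,h_1)$ with $h_0,h_1$ uniformly random. The values $h_0+h_1u$ are uniform and pairwise independent. So $p_C(f)$ has variance at most $1/(2k)$, and its mean is within $1/P\le\gamma$ of $\frac12+8\gamma\Lambda(y)$. By Chebyshev's inequality, with probability at least $1-1/(2k\gamma^2)\ge1-\epsilon$,
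$$\left|p_C(f)-\tfrac12-8\gamma\Lambda(y)\right|<2\gamma .$$
When this holds, $\Lambda(y)\ge1/4$ implies $f\in M(C)$, and $\Lambda(y)\le-1/4$ implies $f\notin M(C)$. Averaging over the tests gives two conclusions.

- In the Yes case, the users whose types lie in one block form a cluster $C$ of size $k$ with $|M(C)|\ge(1-5\epsilon)m_0$. These clusters partition the users.
- In the No case, every set $C$ of at least $k/2$ users has $|M(C)|\le5\epsilon m_0$.

**The final graph.** By replicating all features a constant number of times, we may assume that $\rho m_0$ is an integer. Add $\rho m_0$ features adjacent to all users. If the graph now has $v$ nodes, take $v^{\lceil1/\zeta\rceil}$ disjoint copies of it. The result has polynomial size and meets the degree bound.

In the Yes case, use the clusters above in every copy and take the $\frac12$-rounding $E'$. On average over the users, at least $((1-5\epsilon)/2+\rho)m_0$ edges per user lie in $E\cap E'$. At most $(1+\rho)m_0$ edges per user lie in $E\cup E'$. By (1), $J^*\ge\theta$.

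In the No case, let $E'$ be any smooth-$k$-anonymization. Let $C$ be one of its classes, and let $C'$ be the part of $C$ in one copy. Suppose $E'$ joins $C$ to a feature $f$ of this copy. At least $|C|/2$ users of $C$ have $f$, and all of them are in $C'$. Hence $|C'|\ge k/2$ and $f\in M(C')$. It follows that each user keeps at most $(5\epsilon+\rho)m_0$ of its input edges, of which it has at least $(1/2-\epsilon+\rho)m_0$. By (1),
$$J(E,E')\le\frac{|E\cap E'|}{|E|}\le2-\frac1\theta+\zeta.\qquad\square$$

## 5 Algorithms and Analysis

The following is our main result.

**Theorem 5.1.** *For every fixed $\epsilon>0$ there is a deterministic polynomial-time algorithm that, on every input with $J^*>1/2$, finds a smooth-$k$-anonymization $E'$ with*
$$J(E,E')\ge\frac{2J^*-1}{6J^*-1}-\epsilon .$$
*In particular, for every constant $\theta>1/2$ there is a polynomial-time constant approximation on inputs with $J^*\ge\theta$.*

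The ratio of the limit $2-1/J^*$ from Theorem 4.1 to $\frac{2J^*-1}{6J^*-1}$ is $6-1/J^*\le5$.

The idea is to remove clusters greedily. Suppose a feature has frequency $\frac12+x$ in an optimal cluster. Until an $x$ fraction of that cluster has been taken, its remaining users can be padded with arbitrary users and still carry the feature by majority. The greedy algorithm thus collects the total margin by which the optimal features win their votes. When $J^*$ is bounded away from $1/2$ from above, this margin is a constant fraction of $|E|$.

### 5.1 Preliminaries

The lemmas of this section are proved in Appendix B. Let
$$a=|E\cap E_{\rm Opt}|,\qquad b=|E_{\rm Opt}\setminus E|,\qquad c=|E\setminus E_{\rm Opt}|.$$

**Lemma 5.2.** *If $J^*\ge1/2$, then $a-b-c\ge(2J^*-1)|E|$ and $a-b\ge(2-1/J^*)|E|$.*

The next lemma shows that it suffices to find a smooth output with many edges.

**Lemma 5.3.** *Let $0<\beta\le1/2$ and $x,\epsilon\ge0$. If $E'$ is $\beta$-smooth and $|E'|\ge(x-\epsilon)|E|$, then*
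$$J(E,E')\ge\frac{\beta x}{1+(1-\beta)x}-\epsilon.$$

Both of our algorithms use the following procedure, which we call Peel. It takes a threshold $\beta$ and a rule for generating candidate clusters.

1. Set $W=U$.
2. While $|W|\ge k$, perform a round. In round $i$, generate a nonempty family of candidates $C\subseteq W$ with $k\le|C|<2k$. Choose a candidate $C_i$ maximizing $v_i=|M_\beta(C_i)|$, and remove it from $W$.
3. Add the users left in $W$ to a cluster $C_i$ with the smallest $v_i$. Call the resulting cluster $C^\circ$.
4. Return the $\beta$-rounding of this partition.

**Lemma 5.4.** *Let $\mathcal A$ be a partition of $U$, with a nonincreasing function $\ell_A:[0,1]\to\mathbb R$ for each $A\in\mathcal A$. Assume that $v_i\ge\ell_A(|A\setminus W|/|A|)$ for every round $i$ and every $A\in\mathcal A$, where $W$ is taken at the start of the round. Then the output of Peel satisfies*
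$$|E'|\ge\Big(1-\frac{|C^\circ|}{n}\Big)\sum_{A\in\mathcal A}|A|\int_0^1\ell_A(x)\,dx .$$

### 5.2 Initial algorithm

Our first algorithm, $\mathrm{Alg}_1$, already works down to the threshold $1/2$, and it has no accuracy parameter. It runs Peel with $\beta=1/2$ and one candidate for each pair $(u,u')\in U\times U$, including $u=u'$:

1. Let $T=F_u\cap F_{u'}$.
2. Take the $k$ users $w\in W$ with the largest values of $|F_w\cap T|$.

**Theorem 5.5.** *Assume $J^*>1/2$. Then $\mathrm{Alg}_1$ finds, in time $O(n^4m)$, a smooth-$k$-anonymization $E'$ with $J(E,E')\ge(2J^*-1)^2/385$.*

*Proof.* There are at most $n$ rounds with $n^2$ candidates each, and a candidate takes time $O(nm)$.

Let $\delta=2J^*-1$. By Lemma 5.3 it suffices to show $|E'|\ge\delta^2|E|/192$. If $n<2k$, then $E'=U\times M(U)$ contains $E_{\rm Opt}$, so $|E'|\ge|E|/2$. We may therefore assume $n\ge2k$. Then $|C^\circ|<2k$ and $n-|C^\circ|\ge k$, which gives $1-|C^\circ|/n\ge1/3$.

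Let $\mathcal A$ be the set of classes of $E_{\rm Opt}$. Fix a round $i$ and a class $A$, and let $x=|A\setminus W|/|A|$. The candidate $C$ built from a set $T$ satisfies
$$\sum_{f\in T}p_C(f)\ \ge\ \frac1{|A|}\sum_{w\in A\cap W}|F_w\cap T|\ \ge\ \sum_{f\in T}\big(p_A(f)-x\big).$$
For the first inequality, if $|A\cap W|\ge k$, the average of $|F_w\cap T|$ over $C$ is at least its average over $A\cap W$. Otherwise its sum over $C$ is at least its sum over $A\cap W$, and $|C|=k\le|A|$.

We always have $2p_C(f)-1\le1$, and this quantity is negative outside $M(C)$. Hence
$$v_i\ge|M(C)|\ge\sum_{f\in T}\big(2p_C(f)-1\big)\ge\sum_{f\in T}\big(2p_A(f)-1-2x\big).$$
Now average over independent uniform $u,u'\in A$. A feature $f$ lies in $T$ with probability $p_A(f)^2$. So Lemma 5.4 applies with
$$\ell_A(x)=\Big(\sum_fp_A(f)^2\big(2p_A(f)-1-2x\big)\Big)^+ .$$

For $p\in[0,1]$ we have
$$p^2(2p-1)\ge\frac{2p-1}{4}\qquad\text{and}\qquad p^2(2p-1)\ge-\frac p4,$$
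since the differences are $(2p-1)^2(2p+1)/4$ and $p(2p^2-p+1/4)$. Use the first bound for the features that $E_{\rm Opt}$ joins to $A$, and the second for all others. With Lemma 5.2 this gives
$$\sum_A|A|\sum_fp_A(f)^2\big(2p_A(f)-1\big)\ge\frac{a-b-c}{4}\ge\frac{\delta|E|}{4}.$$
Also $\sum_A|A|\sum_fp_A(f)^2\le|E|$. Since $\ell_A\ge0$, we may restrict the integral to $[0,\delta/8]$, and we obtain
$$\sum_A|A|\int_0^1\ell_A(x)\,dx\ge\Big(\frac\delta8\cdot\frac\delta4-\frac{\delta^2}{64}\Big)|E|=\frac{\delta^2|E|}{64}.$$
Lemma 5.4 now yields $|E'|\ge\delta^2|E|/192$. $\square$

### 5.3 Improved algorithm

Theorem 5.5 is quadratic in $2J^*-1$ because its candidates control only the average frequency of the features in $T$. For a linear bound we need candidates that reproduce most frequencies individually. The next lemma supplies them. Its error is proportional to the number of edges and does not depend on $m$, which is what sparse graphs require.

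**Lemma 5.6.** *Given $W\subseteq U$ and integers $r,t\ge1$, one can compute in deterministic time $n^{O(rt)}\mathrm{poly}(m)$ a list of $r$-tuples of disjoint subsets of $W$ with the following property. For all disjoint nonempty $A_1,\dots,A_r\subseteq W$, some tuple $(B_1,\dots,B_r)$ in the list has $|B_i|=|A_i|$ for all $i$ and*
$$\sum_{i=1}^r|A_i|\,\|p_{B_i}-p_{A_i}\|^2\le\frac6t\sum_{i=1}^r\deg(A_i).$$

Algorithm $\mathrm{Alg}_2$ has rational parameters $\beta\in(0,1/2]$ and $\epsilon\in(0,1)$.

1. Set $\eta=\beta\epsilon/2$ and $t=\lceil6/\eta^3\rceil$.
2. If $n\ge3k/\eta$, run Peel with the following candidates. Compute the list of Lemma 5.6 for the current $W$ with $r=1$. Add the empty set, and discard all sets of size at least $2k$. Pad each set of size less than $k$ to size $k$ with arbitrary users of $W$.
3. If $n<3k/\eta$, compute the lists for $W=U$ and all $r\le3/\eta$. Among the tuples that partition $U$ into sets of size at least $k$, return the $\beta$-rounding with the most edges.

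**Theorem 5.7.** *For fixed $\beta$ and $\epsilon$, $\mathrm{Alg}_2$ runs in polynomial time. Its output $E'$ is $k$-anonymous and $\beta$-smooth, and for every $k$-anonymous edge set $H$,*
$$|E'|\ge|E\cap H|-\beta|H|-\epsilon|E| .$$

*Proof.* The running time is $n^{O(\eta^{-4})}\mathrm{poly}(m)$, and the output is a $\beta$-rounding. It remains to bound $|E'|$.

Split the classes of $H$ into sets with sizes in $[k,2k)$, and call the resulting partition $\mathcal A$. Let $T_A$ be the common neighborhood in $H$ of the users of $A$. Define
$$\Gamma=\sum_{A\in\mathcal A}|A|\sum_f\big(p_A(f)-\beta-\eta\big)^+,$$
so that $0\le\Gamma\le|E|$. For $p\ge0$ we have $(p-\beta-\eta)^+\ge(p-\beta)^+-\eta p/\beta$. Therefore
$$\Gamma\ge\sum_A|A|\sum_{f\in T_A}\big(p_A(f)-\beta\big)-\frac\eta\beta|E|=|E\cap H|-\beta|H|-\frac\epsilon2|E|.$$
As $2\eta\le\epsilon/2$, it suffices to prove $|E'|\ge\Gamma-2\eta|E|$.

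**The case $n\ge3k/\eta$.** We claim that Lemma 5.4 applies with
$$\ell_A(x)=\big|\{f:p_A(f)\ge\beta+\eta+x\}\big|-\frac{\eta\deg(A)}{|A|}.$$
Fix a round and a set $A\in\mathcal A$. Put $A'=A\cap W$ and $x=|A\setminus W|/|A|$. If $A'$ is empty, then $x=1$ and $\ell_A(x)\le0$, so there is nothing to prove.

Otherwise the list contains a set $B$ with $|B|=|A'|<2k$ and
$$\|d_B-d_{A'}\|^2=|A'|^2\|p_B-p_{A'}\|^2\le\eta^3|A|\deg(A).$$
Call $f$ *bad* if $d_B(f)<d_{A'}(f)-\eta|A|$. By the last inequality, at most $\eta\deg(A)/|A|$ features are bad.

The candidate $C$ obtained from $B$ has $|C|=\max(k,|A'|)\le|A|$. If $f$ is not bad and $p_A(f)\ge\beta+\eta+x$, then
$$d_C(f)\ge d_{A'}(f)-\eta|A|\ge\big(p_A(f)-x-\eta\big)|A|\ge\beta|C|.$$
Thus $|M_\beta(C)|\ge\ell_A(x)$, which proves the claim.

We have $\sum_A|A|\int_0^1\ell_A(x)\,dx=\Gamma-\eta|E|$ and $|C^\circ|<3k\le\eta n$. If $\Gamma\le\eta|E|$, the desired bound is trivial. Otherwise Lemma 5.4 gives
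$$|E'|\ge(1-\eta)(\Gamma-\eta|E|)\ge\Gamma-2\eta|E|.$$

**The case $n<3k/\eta$.** Here $\mathcal A=\{A_1,\dots,A_r\}$ with $r\le3/\eta$. The tuple $(B_1,\dots,B_r)$ given by Lemma 5.6 partitions $U$ into sets of size at least $k$, so the algorithm considers it. Each feature of $M_{\beta+\eta}(A_i)\setminus M_\beta(B_i)$ contributes at least $\eta^2$ to $\|p_{B_i}-p_{A_i}\|^2$. Hence
$$|E'|\ge\sum_i|B_i|\,|M_\beta(B_i)|\ge\sum_i|A_i|\,|M_{\beta+\eta}(A_i)|-\frac{6|E|}{t\eta^2}\ge\Gamma-\eta|E|.\qquad\square$$

*Proof of Theorem 5.1.* We may assume that $\epsilon$ is rational and less than $1$. Apply Theorem 5.7 with $\beta=1/2$ and $H=E_{\rm Opt}$, and let $g=2-1/J^*$. By Lemma 5.2,
$$|E'|\ge\frac{a-b}2-\epsilon|E|\ge\Big(\frac g2-\epsilon\Big)|E|.$$
Lemma 5.3 then gives
$$J(E,E')\ge\frac{g}{4+g}-\epsilon=\frac{2J^*-1}{6J^*-1}-\epsilon.\qquad\square$$

Smaller values of $\beta$ show that the threshold disappears once the majority rule is relaxed.

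**Corollary 5.8.** *Fix $\epsilon>0$.*

*(a) For every fixed rational $\beta\in(0,1/2)$, one can find in polynomial time a $k$-anonymous, $\beta$-smooth $E'$ with $J(E,E')\ge\frac12\beta(1-2\beta)J^*-\epsilon$.*

*(b) Fix a rational $\theta\in(0,1]$. If some $k$-anonymous $H$, smooth or not, has $J(E,H)\ge\theta$, then one can find in polynomial time a $k$-anonymous $E'$ with $J(E,E')\ge\theta^2/8-\epsilon$.*

*Proof.* For (a), take $H=E_{\rm Opt}$. Smoothness gives $|H|\le2|E\cap H|$, so $|E\cap H|-\beta|H|\ge(1-2\beta)J^*|E|$. For (b), take $\beta=\theta/2$. Then $|E\cap H|-\beta|H|\ge(\theta-\beta)|E\cup H|\ge\theta|E|/2$. In both cases apply Theorem 5.7 and Lemma 5.3, whose bound is at least $\beta x/2-\epsilon$ for $x\le1$. $\square$

## 6 Conclusion

Assuming P $\ne$ NP, smooth-$k$-anonymization has a constant approximation under the promise $J^*\ge\theta$ if and only if $\theta>1/2$. In that range, the supremum of the similarities that can be guaranteed in polynomial time lies between $\frac{2\theta-1}{6\theta-1}$ and $\frac{2\theta-1}{\theta}$. Its exact value remains open. We also do not know whether a guarantee linear in $2\theta-1$ is possible in a running time whose exponent does not depend on $\theta$.

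## A Omitted proofs from Section 4

We use the following result.

**Theorem A.1** (Håstad, 2001). *Fix a prime $q$ and a sufficiently small $\eta>0$. Consider a list of equations $x+x'+x''=b$ over $\mathbb Z_q$, each in three distinct variables. It is NP-hard to distinguish the case where some assignment satisfies at least a $1-\eta$ fraction of them from the case where every assignment satisfies at most a $1/q+\eta$ fraction.*

*Proof of Lemma 4.3.* Let $K=2/\epsilon^2$, choose a prime $q\ge54K^3/\epsilon$, and set
$$\tau=\frac{\epsilon}{12q},\qquad Q=\frac1{\epsilon\tau},\qquad 0<\eta\le\frac{\epsilon}{12Q}.$$
These are constants, and $\eta\le1/q$. Take an instance of Theorem A.1 with $N$ equations, and write equation $e$ as $x_{e,1}+x_{e,2}+x_{e,3}=b_e$. Let $N_i(x)$ be the number of equations with variable $x$ in position $i$. Below we consider only pairs $(i,x)$ with $N_i(x)>0$.

**Construction.** A type is a pair $(e,\alpha)$ with $\alpha\in\mathbb Z_q^3$ and $\alpha_1+\alpha_2+\alpha_3=b_e$. For a distribution $y$ on types and $j\in\mathbb Z_q$, define
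$$X_e=N\sum_\alpha y(e,\alpha),\qquad Y_{i,x,j}=\frac{N}{N_i(x)}\sum_{(e,\alpha):\,x_{e,i}=x,\ \alpha_i=j}y(e,\alpha).$$
There is one test for each equation $e$ and each set $R\subseteq\mathbb Z_q$ of size $\lfloor\epsilon q\rfloor$:
$$\Lambda_{e,R}(y)=X_e-\frac12-Q\sum_{i=1}^3\sum_{j\in R}Y_{i,x_{e,i},j}.$$
This is affine in $y$, so it equals the mean under $y$ of its values at point masses. Those values lie in $[-B,B]$ for $B=4QN$. The numbers of types and tests are $O(N)$.

**Yes case.** Let $\sigma$ satisfy at least a $1-\eta$ fraction of the equations. For each $e$ choose a type $(e,\alpha^e)$, taking $\alpha_i^e=\sigma(x_{e,i})$ if $\sigma$ satisfies $e$. For each $s\in\mathbb Z_q^3$ with $s_1+s_2+s_3=0$, form the block consisting of the types $(e,\alpha^e+s)$ over all $e$. These blocks have size $N$ and partition the types.

Let $y$ be uniform on the block of $s$. Then $X_e=1$ for all $e$. Define
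$$Z_e=\sum_{i=1}^3\ \sum_{j\ne\sigma(x_{e,i})+s_i}Y_{i,x_{e,i},j}.$$
A uniformly random equation has $x_{e,i}=x$ with probability $N_i(x)/N$. So the mean of the $i$-th summand is the fraction of equations with $\alpha^e_i\neq\sigma(x_{e,i})$, which is at most $\eta$. By Markov's inequality, $QZ_e>1/4$ with probability at most $12Q\eta\le\epsilon$.

A random $R$ contains one of the three values $\sigma(x_{e,i})+s_i$ with probability at most $3\epsilon$. If neither of these two events occurs, then $\Lambda_{e,R}(y)\ge1/2-QZ_e\ge1/4$.

**No case.** Fix any distribution $y$. Define the lists $L_i(x)=\{j:Y_{i,x,j}\ge\tau\}$. Call a type $(e,\alpha)$ *listed* if $\alpha_i\in L_i(x_{e,i})$ for $i=1,2,3$.

A test with $\Lambda_{e,R}(y)>-1/4$ has $X_e>1/4$, and so it belongs to at least one of the following four groups. We show that each group contains at most an $\epsilon$ fraction of all tests.

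1. *$X_e>1/\epsilon$.* The average of $X_e$ is $1$, so Markov's inequality gives the bound.

2. *$X_e>1/4$ and $e$ has no listed type.* The total mass of unlisted types is at most
$$\sum_{i=1}^3\sum_x\frac{N_i(x)}N\sum_{j\notin L_i(x)}Y_{i,x,j}\le3q\tau=\frac\epsilon4.$$
Each equation in this group accounts for more than $1/(4N)$ of that mass. So there are at most $\epsilon N$ of them.

3. *$e$ has a listed type, and its three lists have size at most $K$.* Give each variable $x$ an independent uniform value from the union of those lists $L_i(x)$ that have size at most $K$. Use an arbitrary value if the union is empty. Each equation in this group is satisfied with probability at least $(3K)^{-3}$. No assignment satisfies more than a $2/q$ fraction of the equations, so the group has fraction at most $54K^3/q\le\epsilon$.

4. *$X_e\le1/\epsilon$, one of the lists of $e$ has size more than $K$, and $\Lambda_{e,R}(y)>-1/4$.* Fix $e$ and such a list. If $R$ meets the list, then $\Lambda_{e,R}(y)\le1/\epsilon-1/2-Q\tau=-1/2$. So $R$ must miss it. Since $|R|\ge\epsilon q/2$, this has probability at most $(1-\epsilon/2)^K\le \exp(-1/\epsilon)\le\epsilon$.

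Hence $\Lambda_{e,R}(y)\le-1/4$ for at least a $1-4\epsilon$ fraction of the tests. $\square$

## B Omitted proofs from Section 5

### B.1 Lemma 5.2

We have $a=J^*(a+b+c)$ and $|E|=a+c$. Hence
$$a-b-c=(2J^*-1)(a+b+c)\ge(2J^*-1)|E|.$$
Also $b+c=(1/J^*-1)a\le(1/J^*-1)|E|$, and so $a-b=|E|-(b+c)\ge(2-1/J^*)|E|$. $\square$

### B.2 Lemma 5.3

Summing the smoothness condition over the classes and their features gives $|E\cap E'|\ge\beta|E'|$. Therefore
$$J(E,E')=\frac{|E\cap E'|}{|E|+|E'|-|E\cap E'|}\ge\psi\Big(\frac{|E'|}{|E|}\Big),\qquad\text{where }\psi(z)=\frac{\beta z}{1+(1-\beta)z}.$$
On $[0,\infty)$ the function $\psi$ is increasing, with derivative at most $1$. So $\psi(|E'|/|E|)\ge\psi(x)-\epsilon$. $\square$

### B.3 Lemma 5.4

Give each user removed in round $i$ the price $\pi(u)=v_i$. Give each leftover user the price $\min_iv_i$. The users of $C^\circ$ then have the smallest price, and every other user $u$ has exactly $\pi(u)$ edges in $E'$. Hence
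$$|E'|\ge\sum_{u\notin C^\circ}\pi(u)\ge\Big(1-\frac{|C^\circ|}n\Big)\sum_{u\in U}\pi(u).$$

Order the users of $A\in\mathcal A$ as $u_0,\dots,u_{|A|-1}$ by their round of removal, with leftover users last. The price of $u_j$ equals $v_i$ for a round $i$ at whose start $u_j$ was still in $W$. At most $j$ users of $A$ had been removed at that time, so $\pi(u_j)\ge\ell_A(j/|A|)$. Since $\ell_A$ is nonincreasing,
$$\sum_{u\in A}\pi(u)\ge\sum_{j=0}^{|A|-1}\ell_A\Big(\frac j{|A|}\Big)\ge|A|\int_0^1\ell_A(x)\,dx .$$
Summing over $A$ completes the proof. $\square$

### B.4 Lemma 5.6

We enumerate $n^{O(rt)}$ guesses, discard the infeasible ones, and produce one tuple from each remaining guess. We describe the computation for the correct guess. Let $w_u\in\{0,1\}^F$ be the indicator vector of $F_u$.

**Guessing.** Guess the sizes $s_i=|A_i|$. If $s_i\le t$, guess $A_i$ itself, set $B_i=A_i$, and delete these users from $W$. Such sets contribute no error, so from now on we assume $s_i>t$ for all $i$. Let $S=\sum_i\deg(A_i)$.

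If $z_i$ is the average of $w_u$ over $t$ independent uniform users of $A_i$, then
$$\mathbb E\,\|z_i-p_{A_i}\|^2=\frac1t\sum_fp_{A_i}(f)\big(1-p_{A_i}(f)\big)\le\frac{\deg(A_i)}{t\,s_i}.$$
For each $i$, guess a sample whose error is at most this bound. Then
$$\sum_is_i\|z_i-p_{A_i}\|^2\le S/t. \tag{2}$$

**A convex program.** Let $s_0=|W|-\sum_{i\ge1}s_i$. Consider the polytope of nonnegative arrays $(x_{ui})$, indexed by $u\in W$ and $0\le i\le r$, with
$$\sum_ix_{ui}=1\ \text{ for all }u,\qquad\sum_ux_{ui}=s_i\ \text{ for all }i.$$
On this polytope define
$$\Phi(x)=\sum_{i\ge1}\frac1{s_i}\Big(\Big\|\sum_ux_{ui}w_u-s_iz_i\Big\|^2+\sum_ux_{ui}\|w_u\|^2\Big),$$
$$\Psi(x)=\Phi(x)-\sum_{i\ge1}\frac1{s_i}\sum_ux_{ui}^2\|w_u\|^2 .$$
At the integral point that encodes $A_1,\dots,A_r$, inequality (2) and $s_i>t$ give $\Phi\le2S/t$.

A rational convex quadratic function can be minimized exactly over a rational polytope in polynomial time (Kozlov et al., 1980). Minimizing $\Phi$ therefore gives a rational point $x$ with $\Psi(x)\le\Phi(x)\le2S/t$.

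**Rounding.** View the fractional entries of $x$ as edges between users and indices. All row and column sums are integers, so no vertex has degree one. If any entry is fractional, there is therefore a simple cycle. Add $+\lambda$ and $-\lambda$ alternately along it, which preserves all row and column sums.

Each index $i\ge1$ on the cycle has exactly two neighbors $u,u'$ on it. Its contribution to the coefficient of $\lambda^2$ in $\Psi$ is
$$\frac{\|w_u-w_{u'}\|^2-\|w_u\|^2-\|w_{u'}\|^2}{s_i}=-\frac{2\langle w_u,w_{u'}\rangle}{s_i}\le0 .$$
So $\Psi$ is concave in $\lambda$, and at one endpoint of the feasible interval it is no larger than at $\lambda=0$. Move to that endpoint. At least one more entry becomes integral, and the entries keep their original common denominator.

After at most $(r+1)n$ moves the point is integral. It encodes disjoint sets $B_1,\dots,B_r$ of sizes $s_1,\dots,s_r$. Because now $x_{ui}^2=x_{ui}$,
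$$\sum_is_i\|p_{B_i}-z_i\|^2=\Psi(x)\le2S/t .$$
Together with (2), this gives
$$\sum_is_i\|p_{B_i}-p_{A_i}\|^2\le2\sum_is_i\|p_{B_i}-z_i\|^2+2\sum_is_i\|z_i-p_{A_i}\|^2\le\frac{6S}t.\qquad\square$$
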